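# EXACT ANCHORING THRESHOLDS FOR THE HALPERN PROXIMAL ALGORITHM WITH CLIPPED INERTIA IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial Halpern proximal algorithm, with a constant proximal parameter, for a proper lower semi-continuous convex function that has a minimizer. The anchoring weights are $a/n$ with $0<a<1$. The inertia is $n/(n+d)$ with $d\ge0$, clipped by an arbitrary null sequence of tolerances. We prove that in an infinite-dimensional Hilbert space the algorithm converges strongly for all data if and only if $a+2\sqrt{2a}+2d>3$ and $a>1/4$. Without clipping, the first inequality alone is necessary and sufficient. In finite dimensions the criterion is $a+d>1/2$. In particular, clipping can destroy convergence. We also show that the weights $1/(n+1)$ give strong convergence for every sequence of inertial parameters in $[0,1]$.

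*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K10, 90C25.

*Key words and phrases.* Halpern iteration, proximal point algorithm, clipped inertia, convex minimization, strong convergence.

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space and $g:\mathcal H\to(-\infty,\infty]$ is proper, convex and lower semi-continuous, with $S:=\operatorname{argmin}g\neq\emptyset$. The metric projection onto $S$ is denoted by $P_S$.

The *proximal point algorithm* finds a point of $S$ in the weak topology, but it need not converge in norm [7]. Kamimura and Takahashi [9] and Xu [15] obtained strong convergence to $P_Su$ by adding a Halpern anchor $u$:

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\operatorname{prox}_{\eta_ng}x_n. \tag{1.1}$$

The *inertial* proximal method of Alvarez and Attouch [1] evaluates the proximal mapping at $x_n+\theta_n(x_n-x_{n-1})$. When the two devices are combined, one usually requires

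$$\theta_n\|x_n-x_{n-1}\|=o(\alpha_n), \tag{1.2}$$

so that inertia is a negligible perturbation; see, for example, [13].

In 2025, Tiammee and Tiammee [14] proposed such a method for minimization and split null point problems. For minimization it reads

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=\operatorname{prox}_{\eta_ng}y_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)z_n,\end{cases} \tag{1.3}$$

where a cap $\mu_n>0$ is *clipped* by a tolerance $\tau_n>0$:

$$\theta_n=\min\Big\{\mu_n,\frac{\tau_n}{\|x_n-x_{n-1}\|}\Big\}\qquad(\theta_n=\mu_n\text{ if }x_n=x_{n-1}). \tag{1.4}$$

The only condition on the tolerances in their Theorems 3.2 and 3.3 is $\tau_n\to0$. Their proof of Lemma 3.1, however, uses (1.2), which does not follow from this condition. Their Figure 1 uses $\eta_n=1$, $\mu_n=n/(n+1)$, $\alpha_n=10^{-5}/n$ and $\tau_n=10^{11}/n$, so there too $\tau_n/\alpha_n\not\to0$. This suggests the following question.

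*With the cap $n/(n+1)$ and the weights $a/n$, how large must $a$ be for $\tau_n\to0$ alone to guarantee strong convergence?*

The closest earlier results concern Tikhonov regularization, of which anchoring is a form. For damping of order $1/t$, Attouch, Chbani and Riahi [3] and Attouch and László [4] obtained convergence to the minimum norm solution along a subsequence, and full convergence under an additional condition on the trajectory. Attouch, Balhag, Chbani and Riahi [2] proved strong convergence when the damping is proportional to the square root of the regularization parameter. László [10] proved it for a proximal algorithm with inertia $1-d/n^q$, $q<1$, and suitably matched regularization. Qu, Peypouquet and Staudigl [11] treated monotone inclusions with nonincreasing inertia below $1/3$. To our knowledge, no earlier result treats irregular inertia ranging up to $1-d/n$ without (1.2), or identifies a threshold for $a$.

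In this article we answer the question for every cap $n/(n+d)$, $d\ge0$, with constant $\eta_n$. For $d=1$, the answer in infinite dimensions is $a>1/4$. Without clipping it becomes $a>5-2\sqrt6\approx0.101$, and in finite dimensions every $a>0$ works. Section 3 contains the convergence theorem, which covers more general weights, and the exact criteria. Section 4 contains the examples that prove necessity, including all boundary cases.

## 2. Preliminaries

Recall that $z=\operatorname{prox}_gy$ if and only if $y-z\in\partial g(z)$. The Moreau envelope $e_g(y)=\min_z\{g(z)+\frac12\|z-y\|^2\}$ is convex, and its gradient $I-\operatorname{prox}_g$ is $1$-Lipschitz. If $F$ is convex with $1$-Lipschitz gradient and $x^+=y-\nabla F(y)$, then convexity and the descent lemma give

$$F(x^+)+\tfrac12\|x^+-x\|^2\le F(x)+\tfrac12\|y-x\|^2\quad\text{for all }x. \tag{2.1}$$

See [5] for these facts.

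**Lemma 2.1** ([15]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\lambda_n)s_n+o(\lambda_n)$, where $\lambda_n\in(0,1]$ and $\sum\lambda_n=\infty$. Then $s_n\to0$.*

**Lemma 2.2.** *Suppose that $\min g=0$ and $P_Su=0$. For each $\epsilon>0$ there is $C>0$ such that, for all $z\in\mathcal H$,*

(1) $\langle u,z\rangle\le Cg(z)+\epsilon(1+\|z\|)$;

(2) $\operatorname{dist}(z,S)\le Cg(z)+\epsilon(1+\|z\|)$, *provided that $\dim\mathcal H<\infty$.*

*Proof.* (1) Suppose that the inequality fails at $z_k$ for $C=k$, and put $w_k=z_k/(1+\|z_k\|)$. Convexity and $g(0)=0$ give $\langle u,w_k\rangle>kg(w_k)+\epsilon$. Hence $g(w_k)\to0$, and a weak cluster point $w$ satisfies $w\in S$ and $\langle u,w\rangle\ge\epsilon$. This contradicts $P_Su=0$.

(2) If the inequality fails at $z_k$ for $C=k$, then $g(z_k)\le\|z_k\|/k$ and $\operatorname{dist}(z_k,S)>\epsilon(1+\|z_k\|)$. A cluster point of $\{z_k\}$ would lie in $S$, which is impossible. Thus $\|z_k\|\to\infty$, and we may assume that $z_k/\|z_k\|\to w$. For $s>0$ we get $g(sw)\le\liminf sg(z_k)/\|z_k\|=0$. So $S$ contains the ray through $w$, and $\operatorname{dist}(z_k,S)=o(\|z_k\|)$, a contradiction. □

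## 3. Main results

We first consider (1.3) with arbitrary $u,x_0,x_1\in\mathcal H$ and without the rule (1.4). Fix $a>0$, $d\ge0$ and $\vartheta\in[0,1]$, and assume the following.

- **(C1)** $\eta_n=\eta>0$ for all $n$.
- **(C2)** $\alpha_n=a/t_n\in(0,1)$, where $\{t_n\}$ is nondecreasing, $t_n\to\infty$ and $\limsup(t_{n+1}-t_n)\le1$.
- **(C3)** $\theta_n\in[0,1]$, $\liminf t_n(1-\theta_n)\ge d$ and $\liminf\theta_n\ge\vartheta$.

The numbers $\theta_n$ may depend on the iterates in any way. After replacing $g$ by $\eta(g-\min g)$ and translating, we assume in all proofs that $\eta=1$, $\min g=0$ and $P_Su=0$.

Put $v_n=z_n-z_{n-1}$, $g_n=g(z_n)$ and $\xi_n=y_n-z_n$. Since

$$x_{n+1}-x_n=(1-\alpha_{n-1})v_n+(\alpha_{n-1}-\alpha_n)(z_n-u), \tag{3.1}$$

the algorithm becomes

$$v_{n+1}=\sigma_nv_n-f_n,\qquad f_n=\varepsilon_n(z_n-u)+\xi_{n+1},\qquad\xi_{n+1}\in\partial g(z_{n+1}), \tag{3.2}$$

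where

$$\sigma_n=\theta_{n+1}(1-\alpha_{n-1}),\qquad\varepsilon_n=\alpha_n-\theta_{n+1}(\alpha_{n-1}-\alpha_n)=\frac a{t_n}+O(t_n^{-2}).$$

By (C2) and (C3),

$$\Gamma_n:=t_n(1-\sigma_n^2)\ge2(a+d)-o(1). \tag{3.3}$$

We measure the state and the error terms by

$$Z_n=t_n\big(\|v_n\|^2+g_n\big)+\|z_n\|^2+|\langle u,z_n\rangle|,\qquad R_n=t_n\|f_n\|^2+\frac{1+Z_n}{t_n}.$$

Young's inequality shows that

$$\|f_n\|\big(\|v_n\|+\|f_n\|\big)+\frac{1+\|z_n\|}{t_n}\big(\|v_n\|+\|f_n\|\big)=o(R_n). \tag{3.4}$$

This does not require boundedness of the iterates.

**Lemma 3.1.** *Assume* (C1)–(C3), *and put $B_n=\langle f_n,z_n\rangle-\frac a{t_n}\big(\|z_n\|^2+|\langle u,z_n\rangle|\big)$. Then*

(1) $-\langle u,z_n\rangle=|\langle u,z_n\rangle|+o(1+Z_n)$;

(2) $0\le g_{n+1}\le B_n+o(R_n)$;

(3) $g_{n+1}=o(R_n)$ *if $\dim\mathcal H<\infty$.*

*Proof.* By Lemma 2.2(1) and $g_n\le Z_n/t_n$, the positive part of $\langle u,z_n\rangle$ is $o(1+Z_n)$. This is (1). The subgradient inequality gives

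$$g_{n+1}\le\langle\xi_{n+1},z_{n+1}\rangle=\langle f_n-\varepsilon_n(z_n-u),\,z_n+v_{n+1}\rangle,$$

so (2) follows from (1) and (3.4).

For (3), note that $x_{n+1}=y_n-\nabla F_n(y_n)$ with $F_n=(1-\alpha_n)e_g+\frac{\alpha_n}2\|\cdot-u\|^2$. Both $F_n/(1-\alpha_n)$ and $1/(1-\alpha_n)$ are nonincreasing in $n$. By (2.1) and $\theta_n\le1$, so is

$$\frac{F_n(x_{n+1})+\frac12\|x_{n+1}-x_n\|^2}{1-\alpha_n}.$$

Hence $\|z_n\|=O(\sqrt{t_n})$.

Write $\xi=\xi_{n+1}$ and $z=z_{n+1}$. Then

$$g_{n+1}\le\|\xi\|\operatorname{dist}(z,S),\qquad t_n\|\xi\|^2+(1+\|z\|)^2/t_n=O(R_n).$$

Take $\epsilon$ and $C$ as in Lemma 2.2(2). If $\|\xi\|\le1/(2C)$, then $g_{n+1}\le2\epsilon\|\xi\|(1+\|z\|)\le C'\epsilon R_n$, with $C'$ independent of $\epsilon$. Otherwise $g_{n+1}\le2C\|z\|\|\xi\|^2=O(t_n^{-1/2}R_n)$. Since $\epsilon$ is arbitrary, (3) follows. □

**Theorem 3.2.** *Let $\{x_n\}$ be generated by* (1.3) *under* (C1)–(C3). *Suppose that one of the following conditions holds:*

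(i) $a+2\sqrt{2a}+2d>3$ *and* $4a+\vartheta>1$;

(ii) $\dim\mathcal H<\infty$ *and* $a+d>1/2$.

*Then $\{x_n\}$ converges strongly to $P_Su$. Moreover, $g(z_n)-\min g=o(\alpha_n)$ and $\|x_{n+1}-x_n\|=o(\sqrt{\alpha_n})$.*

The proof uses the classical device of adding a multiple of $\langle v_n,z_n\rangle$ to the energy. To cover the whole range (i), we switch between two multiples, at a sparse set of steps where the inertia is well below $1$.

*Proof.* **Step 1. Constants.** Put $m=d+(a-1)/2$. In case (i), take $\kappa=\beta>1$ sufficiently close to $1$. In case (ii), take $\kappa=2$ and $\beta=a/2$. In both cases, the hypotheses and Lemma 3.1 give

$$\beta-\sqrt{2a\beta}<m,\qquad\beta(1-\vartheta)<4a,\qquad\kappa g_{n+1}\le\beta B_n+o(R_n). \tag{3.5}$$

Choose $k<m$ with $(\beta-k)^2<2a\beta$. Put $k'=\beta(1+\vartheta)/2$, so that

$$(\beta-k')^2+k'^2\,\frac{1-\vartheta}{1+\vartheta}=\frac{\beta^2(1-\vartheta)}2<2a\beta. \tag{3.6}$$

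Fix $\delta\in(0,1)$ so small that

$$(1-\sqrt\delta)(a+d)-\frac{1+a}2-k-2|k|\delta>0,\qquad(\beta-k)^2+\sqrt\delta\,k^2<2a\beta. \tag{3.7}$$

Call an index $n$ *damped* if $\sigma_n\le1-\delta$. Divide the indices into consecutive blocks of length $L$, where $L$ will be chosen last. In a block that contains damped indices, let $i\le i'$ be the first and the last of them, and set

$$k_n=k',\qquad b_n=\Big(k'+\frac{3+a}2\Big)(i'-n)\qquad\text{for }i<n\le i'.$$

For all other $n$, set $k_n=k$ and $b_n=0$. Let $\chi_n=1$ if $n$ is the first or last damped index of its block, and $\chi_n=0$ otherwise.

**Step 2. The energy inequality.** Put $h_n=\frac12\|z_n\|^2-\langle u,z_n\rangle$. From (3.2),

$$\begin{aligned}\tfrac12\|v_{n+1}\|^2&=\tfrac12\sigma_n^2\|v_n\|^2-\langle f_n,v_{n+1}\rangle-\tfrac12\|f_n\|^2,\\ g_{n+1}-g_n&\le\langle\xi_{n+1},v_{n+1}\rangle,\\ h_{n+1}-h_n&=\langle z_n-u,v_{n+1}\rangle+\tfrac12\|v_{n+1}\|^2.\end{aligned}$$

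Multiply these relations by $t_n$, $t_n$ and $a$, and add them. The inner products sum to $(a-t_n\varepsilon_n)\langle z_n-u,v_{n+1}\rangle=o(R_n)$. Thus $E_n=\frac{t_{n-1}-a}2\|v_n\|^2+t_{n-1}g_n+ah_n$ satisfies

$$E_{n+1}-E_n\le\frac{1+a-\Gamma_n}2\|v_n\|^2+g_n-\frac{t_n}2\|f_n\|^2+o(R_n).$$

By (3.4), we also have $\|v_{n+1}\|^2=\sigma_n^2\|v_n\|^2+o(R_n)$ and

$$\langle v_{n+1},z_{n+1}\rangle=\sigma_n\langle v_n,z_n\rangle-\langle f_n,z_n\rangle+\sigma_n^2\|v_n\|^2+o(R_n).$$

Define

$$V_n=E_n+\kappa g_n+k_n\langle v_n,z_n\rangle+b_n\|v_n\|^2.$$

Using the last inequality in (3.5), we obtain

$$V_{n+1}-V_n\le Q_n-(\kappa-1)g_n-\frac{a\beta}{t_n}|\langle u,z_n\rangle|+o(R_n), \tag{3.8}$$

where

$$\begin{aligned}Q_n={}&-\Big[\frac{\Gamma_n-1-a}2-(k_{n+1}+b_{n+1})\sigma_n^2+b_n\Big]\|v_n\|^2+(\sigma_nk_{n+1}-k_n)\langle v_n,z_n\rangle\\&-\frac{t_n}2\|f_n\|^2+(\beta-k_{n+1})\langle f_n,z_n\rangle-\frac{a\beta}{t_n}\|z_n\|^2.\end{aligned}$$

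**Step 3. The quadratic form.** We claim that there are $c,K>0$, independent of $L$, such that for all large $n$,

$$Q_n\le-c\Big(\|v_n\|^2+t_n\|f_n\|^2+\frac{\|z_n\|^2}{t_n}\Big)+K\chi_n\frac{\|z_n\|^2}{t_n}. \tag{3.9}$$

*Case 1: $n$ lies in none of the intervals $[i,i']$.* Then $k_n=k_{n+1}=k$, $b_n=b_{n+1}=0$ and $\sigma_n>1-\delta$. Since $(1-\sigma_n)^2/\Gamma_n\le\delta/t_n$,

$$|k(1-\sigma_n)\langle v_n,z_n\rangle|\le\frac{\sqrt\delta}2\Big(\Gamma_n\|v_n\|^2+\frac{k^2}{t_n}\|z_n\|^2\Big).$$

By (3.3) and (3.7), the resulting coefficient of $\|v_n\|^2$ is negative and bounded away from zero. By (3.7), the remaining form in $\sqrt{t_n}f_n$ and $z_n/\sqrt{t_n}$ is negative definite.

*Case 2: $i<n<i'$.* Then $k_n=k_{n+1}=k'$, and

$$|k'(1-\sigma_n)\langle v_n,z_n\rangle|\le\frac{\Gamma_n}2\|v_n\|^2+\frac{k'^2}{2t_n}\,\frac{1-\sigma_n}{1+\sigma_n}\|z_n\|^2.$$

The resulting coefficient of $\|v_n\|^2$ is at most $\frac{1+a}2+k'+b_{n+1}-b_n=-1$. The remaining form is uniformly negative definite for large $n$, by (3.6) and $\liminf\sigma_n\ge\vartheta$.

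*Case 3: $n\in\{i,i'\}$.* Then $\chi_n=1$ and $\Gamma_n\ge\delta t_n$. The two inner product terms together are at most

$$\frac{\Gamma_n}4\|v_n\|^2+\frac{t_n}4\|f_n\|^2+\frac{K_0}{t_n}\|z_n\|^2,$$

where $K_0$ depends only on $\beta,k,k',\delta$. For large $n$, the remaining $\Gamma_n/4$ exceeds the bounded terms in the coefficient of $\|v_n\|^2$ by at least $1$. This proves (3.9).

**Step 4. Convergence.** By (3.8) and (3.9), with a smaller $c>0$ still independent of $L$,

$$V_{n+1}\le V_n-\frac{c-K\chi_n}{t_n}Z_n+o(1/t_n).$$

Lemma 3.1(1) gives

$$V_n=\frac{t_n}2\|v_n\|^2+t_ng_n+\frac a2\|z_n\|^2+a|\langle u,z_n\rangle|+o(1+Z_n).$$

Hence $c_1Z_n-o(1)\le V_n\le c_2Z_n+o(1)$, where $c_1,c_2>0$ depend only on $a$. Therefore

$$V_{n+1}^+\le\Big(1-\frac{c/c_2-K\chi_n/c_1}{t_n}\Big)V_n^++o(1/t_n). \tag{3.10}$$

Choose $L$ with $Lc/c_2\ge2K/c_1+2$. Each block contains at most two indices with $\chi_n=1$, and $t_{n+L}/t_n\to1$. So, if $n$ is large and is the first index of a block,

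$$V_{n+L}^+\le(1-1/t_n)V_n^++o(1/t_n).$$

Since $t_n=O(n)$, Lemma 2.1 gives $V_n^+\to0$ along these indices, and (3.10) extends this to all indices. Thus $Z_n\to0$. Together with (3.1), this gives all the assertions. □

**Corollary 3.3.** *Let $\eta_n=\eta>0$. Let $\alpha_n=1/(n+1)$, or $\alpha_n=cn^{-p}$ with $c,p\in(0,1)$. Then* (1.3) *converges strongly to $P_Su$ for every sequence $\{\theta_n\}\subset[0,1]$.*

*Proof.* Apply Theorem 3.2(i) with $a=1$, $t_n=1/\alpha_n$ and $d=\vartheta=0$. □

We can now answer the question from the Introduction. *All data* means all $g$ as in Section 1 and all $u,x_0,x_1\in\mathcal H$.

**Theorem 3.4.** *Let $0<a<1$, $d\ge0$, $\eta_n=\eta>0$, $\alpha_n=a/n$ and $\mu_n=n/(n+d)$.*

(1) *Let $\dim\mathcal H=\infty$. The unclipped algorithm, with $\theta_n=\mu_n$, converges strongly for all data if and only if*

$$a+2\sqrt{2a}+2d>3. \tag{3.11}$$

(2) *Let $\dim\mathcal H=\infty$. The clipped algorithm* (1.3)–(1.4) *converges strongly for all data and all positive $\tau_n\to0$ if and only if* (3.11) *holds and $a>1/4$. More generally, for $\vartheta\in[0,1]$, all such runs with $\liminf\theta_n\ge\vartheta$ converge strongly if and only if* (3.11) *holds and $4a+\vartheta>1$.*

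(3) *Let $1\le\dim\mathcal H<\infty$. For each of these algorithms, the corresponding criterion is $a+d>1/2$.*

*Whenever the criterion holds, the limit is $P_Su$. If one of the inequalities in* (1) *or* (2) *is strictly reversed, then the iterates can be unbounded, even for Lipschitz continuous $g$.*

*Proof.* Sufficiency is Theorem 3.2 with $t_n=n$, where we take $\vartheta=1$ in (1). Necessity and the last assertion follow from Lemma 4.1 and Examples 4.2–4.4. Each example transfers to any Hilbert space containing a copy of its space, by composing $g$ with the orthogonal projection onto that copy. □

Table 1 lists the value that $a$ must exceed.

| $d$ | finite dimension | infinite dimension, unclipped | infinite dimension, clipped |
|---|---|---|---|
| $0$ | $1/2$ | $7-2\sqrt{10}$ | $7-2\sqrt{10}$ |
| $1/2$ | $0$ | $6-4\sqrt2$ | $6-4\sqrt2$ |
| $1$ | $0$ | $5-2\sqrt6$ | $1/4$ |
| $\ge3/2$ | $0$ | $0$ | $1/4$ |

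TABLE 1. Exact thresholds for $\alpha_n=a/n$ and $\mu_n=n/(n+d)$

**Remark 3.5.** Let $d=1$ and $5-2\sqrt6<a<1/4$. Then there is a problem on which the unclipped algorithm converges strongly, while the clipped algorithm, from the same starting points and with suitable $\tau_n\to0$, is unbounded. Theorem 3.4 also shows that Theorems 3.2 and 3.3 of [14] need an additional hypothesis. On the other hand, part (3) justifies, for (1.3) in finite dimensions, the parameters of their Figure 1.

## 4. Examples

In this section $u=0$, $\eta=1$, $\alpha_n=a/n$ with $0<a<1$, and $\mu_n=n/(n+d)$. Each $g$ satisfies $g\ge0=g(0)$, so $P_Su=0$. The following lemma shows that it is enough to construct the tail of an orbit.

**Lemma 4.1.** *Let $g$ be convex and Lipschitz continuous, and let $0<\theta_n\le\mu_n$. Suppose that $\{z_n\}$ satisfies* (3.2) *for large $n$, with $v_n\to0$. Then there are $x_0,x_1$ and positive $\tau_n\to0$ for which* (1.3)–(1.4) *generates these $z_n$ for large $n$, and uses the inertia $\theta_n$ whenever $x_n\ne x_{n-1}$.*

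*Proof.* Put $x_{n+1}=(1-\alpha_n)z_n$ for large $n$, and continue backwards as follows. Given $x_{n+1}$ and $x_n$, put $z_n=x_{n+1}/(1-\alpha_n)$, choose $y_n\in z_n+\partial g(z_n)$, and define $x_{n-1}=x_n-(y_n-x_n)/\theta_n$. Then (1.3) holds for all $n\ge1$.

Since $v_n\to0$, we have $\|z_n\|=o(n)$, and (3.1) gives $x_n-x_{n-1}\to0$. Take $\tau_n=\theta_n\|x_n-x_{n-1}\|$ if this number is positive, and $\tau_n=1/n$ otherwise. □

**Example 4.2** (the case $a+d\le1/2$). Let $\mathcal H=\mathbb R$, $g=0$ and $\theta_n=\mu_n$. With $w_n=x_n-x_{n-1}$, the algorithm is

$$w_{n+1}=(1-\alpha_n)\mu_nw_n-\alpha_nx_n.$$

Squaring $w_{n+1}+\alpha_nx_n$ gives

$$H_{n+1}:=(1-\alpha_n)w_{n+1}^2+\alpha_nx_{n+1}^2\le(1-\alpha_n)^2w_n^2+\alpha_nx_n^2\le\Big(1-\frac an+O(n^{-2})\Big)H_n.$$

So $w_n\to0$ for every solution.

Suppose that a solution converges. Since $w_{n+1}-w_n=-ax_n/n+o(1/n)$, its limit is $0$, and $w_{n+1}-w_n=o(1/n)$. With $q=\lfloor\sqrt n\rfloor$ we get $qw_n=x_{n+q}-x_n+o(1)=o(1)$. Thus $w_n=o(n^{-1/2})$.

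For two independent solutions, $W_n=x_n\tilde w_n-\tilde x_nw_n$ satisfies $W_{n+1}=(1-\alpha_n)\mu_nW_n$. Hence $|W_n|\ge cn^{-a-d}\ge cn^{-1/2}$ for some $c>0$. The two solutions therefore cannot both converge.

The next example combines a rotating orbit, as in Goujaud, Taylor and Dieuleveut [6], with a drift through infinitely many dimensions, as in Hundal [8] and in the recent preprint [16]. The function is recovered from its subgradients in the manner of Rockafellar [12].

**Example 4.3** (the case $a+2\sqrt{2a}+2d\le3$). Let $\theta_n=\mu_n$, and put

$$s=\sqrt{2a}>a,\qquad\gamma=\frac{s(3-2d-a-2s)}{2(3s-a)}.$$

Then $0\le\gamma<1/2$, and $\gamma>0$ when the assumed inequality is strict.

Let $\nu$ be a probability measure with a $C^\infty$ density supported in $[-1,1]$. Let $\mathcal H=L^2(\nu;\mathbb C)$, with the real part of the usual inner product. Define

$$z(t)(\omega)=r(t)e^{i\Phi(t,\omega)},\qquad r(t)=t^\gamma(1+t^{-1/7}),\qquad\Phi(t,\omega)=2\sqrt{st}+3\omega t^{1/3}.$$

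Put $z_n=z(n)$ and $r_n=r(n)$, and *define* $\xi_{n+1}=\sigma_nv_n-v_{n+1}-\varepsilon_nz_n$. We shall find $n_0$ such that

$$\langle\xi_n,z_n\rangle>0\quad\text{and}\quad\langle\xi_m,z_n\rangle\le\langle\xi_n,z_n\rangle\qquad(m,n\ge n_0). \tag{4.1}$$

*Expansions.* All estimates are uniform in $\omega$. Write

$$\varphi=\partial_t\Phi=t^{-1/2}(\sqrt s+\omega t^{-1/6}),\qquad\gamma_t=\frac{tr'(t)}{r(t)}=\gamma-\Big(\frac17+o(1)\Big)t^{-1/7}.$$

We have $z^{(k)}/z=O(t^{-k/2})$ for each $k$, and more precisely

$$\begin{aligned}z'/z&=i\varphi+\gamma_t/t,& z''/z&=-\varphi^2+O(t^{-3/2}),\\ z'''/z&=-i\varphi^3-3\varphi^2\gamma_t/t-3\varphi\varphi'+O(t^{-5/2}),\quad& z''''/z&=\varphi^4+O(t^{-5/2}).\end{aligned}$$

Here $\sigma_n=1-(a+d)/n+O(n^{-2})$ and $\varepsilon_n=a/n+O(n^{-2})$ are rational functions of $n$. Taylor's formula at $t=m$ gives

$$\frac{\xi_m}{z_m}=\frac{w_m}m+O(m^{-3/2}),\qquad w_m:=(\sqrt s+\omega m^{-1/6})^2-a\to s-a>0, \tag{4.2}$$

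and

$$\xi_{m+1}-\xi_m=-z'''+\tfrac12z''''-\frac{a+d}mz''-\frac am\big(z'-\tfrac12z''\big)+\frac a{m^2}z+O(m^{-5/2}r_m).$$

Thus $q_m=(\xi_{m+1}-\xi_m)/z_m$ satisfies

$$\begin{aligned}m^{3/2}\operatorname{Im}q_m&=(s-a)\sqrt s+o(1),\\ m^2\operatorname{Re}q_m&=(3s-a)\gamma_m+\frac{s^2}2+a-\frac s2(3-2d-a)+O(m^{-1/6})\\&=(3s-a)(\gamma_m-\gamma)+O(m^{-1/6}).\end{aligned}$$

Since $1/7<1/6$, the real part of $q_m$ is negative for large $m$, and it is $o(m^{-2})$.

By (4.2), $\langle\xi_n,z_n\rangle\sim(s-a)r_n^2/n$, which proves the first part of (4.1). For the second part, put $\Delta=\Phi(m,\omega)-\Phi(n,\omega)$ and $\lambda=3(m^{1/3}-n^{1/3})$.

*Case 1: $|m-n|\le\sqrt n$.* Here $|\Delta|\le\sqrt s+o(1)<\pi/2$, and

$$\langle\xi_{m+1}-\xi_m,z_n\rangle=r_mr_n\int\big(\operatorname{Re}q_m\cos\Delta-\operatorname{Im}q_m\sin\Delta\big)\,d\nu.$$

For $m\ge n$, both terms are nonpositive. For $m<n$, the second term is at least a positive constant times $n^{-2}$, so it dominates the first. Hence $\langle\xi_m,z_n\rangle$ is largest at $m=n$ in this range.

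*Case 2: $\sqrt n<|m-n|\le\delta n$, with a small fixed $\delta\le1/2$.* Since $\nu$ has a density, its Fourier transform satisfies $1-|\hat\nu(\lambda)|\ge c\min\{1,\lambda^2\}$ for some $c>0$. By (4.2),

$$\begin{aligned}\frac n{r_n^2}\langle\xi_n-\xi_m,z_n\rangle&=\int w_n(1-\cos\Delta)\,d\nu+O\Big(\frac{|m-n|}n\Big)\\&\ge c'\min\Big\{1,\frac{|m-n|^2}{n^{4/3}}\Big\}-C\frac{|m-n|}n,\end{aligned}$$

where $c',C>0$ do not depend on $\delta$. In this range, $|m-n|^2n^{-4/3}\ge n^{1/6}|m-n|/n$. So the right side is positive if $\delta<c'/C$ and $n$ is large.

*Case 3: $|m-n|>\delta n$.* Now $|\lambda|\ge c''\max\{m,n\}^{1/3}$ for some $c''>0$. The function $\xi_m/z_m$ is a combination of $1$, $z_{m-1}/z_m$ and $z_{m-2}/z_m$ with bounded coefficients. Each of its $\omega$-derivatives is therefore bounded uniformly in $m$. Six integrations by parts give

$$|\langle\xi_m,z_n\rangle|=O(r_mr_n|\lambda|^{-6})=O(r_nn^{-3/2})=o(r_n^2/n).$$

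This proves (4.1).

Now let

$$g(x)=\max\Big\{0,\ \sup_{m\ge n_0}\langle\xi_m,x\rangle\Big\}.$$

This function is convex, and it is Lipschitz continuous by (4.2). By (4.1), $\xi_n\in\partial g(z_n)$ for $n\ge n_0$, so (3.2) holds. Since $\|v_n\|=O(n^{\gamma-1/2})\to0$, Lemma 4.1 applies.

Finally, $\|z_n\|=r_n\ge1$, while $z_n/r_n\rightharpoonup0$ by the Riemann–Lebesgue lemma. Hence $\{x_n\}$ has no strong limit, and $\|x_n\|\to\infty$ if $\gamma>0$.

In the last example, clipping holds the iterate on a ramp while the pull of the anchor weakens. The iterate is then released, bounces off a mirror, and climbs a shallower ramp in a new coordinate.

**Example 4.4** (the case $4a+\vartheta\le1$). Put $a'=a/(1-\vartheta)\le1/4$ and $p=1/(4a')$. Let $\mathcal H=\ell^2$, with coordinates $x^j$ for $j\ge j_0$, where $j_0$ is large. Set

$$N_j=\lceil e^{\sqrt j}\rceil,\qquad h_j=\sqrt{a/N_{j+1}},\qquad r_j=\begin{cases}j,&a'<1/4,\\1+j^{-1/4},&a'=1/4.\end{cases}$$

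Define the *ramps* and *mirrors*

$$\phi_j(x)=\frac{(1-\vartheta)r_j}{4N_j}\big(x^j-j^{-2}\big)_+,\qquad\psi_j(x)=r_jh_j^{3/2}\big(-x^j-A_jx^{j+1}-j^{-2}\big)_+,$$

where $A_j\in(0,1)$ is chosen in Step 1. The slopes are summable, so $g=\sum_j(\phi_j+\psi_j)$ is convex and Lipschitz continuous.

Fix $j$, and write

$$h=h_j,\qquad\Lambda=\frac{N_{j+1}}{N_j},\qquad\rho=\frac{r_{j+1}}{r_j},\qquad\epsilon=\frac{j^{-2}}{r_j},\qquad\epsilon'=\frac{(j+1)^{-2}}{r_j}.$$

We use the scaled coordinates $(X,Y)=(x^j,x^{j+1})/r_j$. Note that $\Lambda-1\sim1/(2\sqrt j)$, and that $h^{1/2}\asymp N_j^{-1/4}$ decays faster than every power of $j$. All implied constants below are independent of $j$ and $j_0$.

**Step 1. A model motion and the choice of $A_j$.** In the slow phase, $Y=0$ and

$$X'(t)=-\frac{a'}tX(t)-\frac14,\qquad X(1)=1,\qquad1\le t\le\Lambda. \tag{4.3}$$

The function $\mathcal E(t)=\frac12X(t)^2+ptX(t)$ satisfies

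$$a'\mathcal E'(t)=\frac X4-\frac1t\Big(a'X+\frac t4\Big)^2.$$

If $a'<1/4$, then $\mathcal E'(1)>0$ and $\rho^2=1+O(1/j)$. If $a'=1/4$, then $\mathcal E'(t)=-(X-t)^2/(4t)$. In that case $\mathcal E(\Lambda)=\mathcal E(1)+O(j^{-3/2})$, while $1-\rho^2\sim\frac12j^{-5/4}$. In both cases, for some $c>0$,

$$cj^{-5/4}\le\mathcal E(\Lambda)-\rho^2\mathcal E(1)=o(1). \tag{4.4}$$

The fast phase has its own time variable $s$. It starts from rest at $(X(\Lambda),0)$ and follows

$$\ddot X=-X-p\Lambda\,\mathbf 1_{\{X>\epsilon\}},\qquad\ddot Y=-Y-p\rho\,\mathbf 1_{\{Y>\epsilon'\}}, \tag{4.5}$$

with elastic reflection at the line $X+AY=-\epsilon$. For now, $A\in[1-j^{-3/2},1]$.

By conservation of energy, the point reaches $(-\epsilon,0)$ with a speed $U$ satisfying $\frac12U^2=\mathcal E(\Lambda)+O(j^{-2})$. It leaves with velocity

$$U\Big(\frac{1-A^2}{1+A^2},\ \frac{2A}{1+A^2}\Big).$$

The second component is $U+O(j^{-3})$, and the energy needed to reach $Y=\rho$ is at most $\rho^2\mathcal E(1)$. By (4.4), $Y$ therefore increases to $\rho$ and arrives there with speed at least $1/j$.

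The time $T$ from reflection to arrival is continuous in $A$. As $j\to\infty$, it tends uniformly to $\arccos\frac p{1+p}\in(0,\pi/2)$, which is the rise time for $\ddot Y=-Y-p$, $Y(0)=0$, $\dot Y(0)=\sqrt{1+2p}$.

Measuring $s$ from the reflection, the free motion of the first coordinate is

$$X(s)=-\epsilon\cos s+U\frac{1-A^2}{1+A^2}\sin s.$$

At $s=T$, this is negative for $A=1$ and positive for $A=1-j^{-3/2}$. Choose $A_j$ between these values so that $X(T)=0$. Then $X$ increases from $-\epsilon$ to $0$ on $[0,T]$, and the model motion ends at $(0,\rho)$.

**Step 2. One stage of the iteration.** We construct indices $n_j\in[N_j,N_j+N_j^{3/4}]$ such that, at $n=n_j$,

$$\begin{cases}|z_n^j-r_j|+|v_n^j|\le N_j^{-1/4},\\ |z_n^i|+N_j^{1/4}|v_n^i|\le i^{-4}&(j_0\le i<j),\\ z_n^i=v_n^i=0&(i>j).\end{cases} \tag{4.6}$$

Start at $n_{j_0}=N_{j_0}$ with $z^{j_0}=r_{j_0}$, all other coordinates zero, and $v=0$.

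Given (4.6), we run (3.2) with $\phi_j+\psi_j+\phi_{j+1}$ in place of $g$. Step 3 will justify this replacement. Write $\zeta_n=(X_n,Y_n)$ for the scaled coordinates of $z_n$.

*Slow phase.* For $n_j\le n<N_{j+1}$, take $\theta_{n+1}=\vartheta+1/n$. Then $\sigma_n=\vartheta+O(1/n)$. While $X_n$ is near $1$, only $\phi_j$ acts, and $Y_n=0$. The increments $D_n=X_n-X_{n-1}$ satisfy

$$|D_{n+1}|\le\tfrac{1+\vartheta}2|D_n|+O(1/N_j).$$

So they are $O(N_j^{-1/4})$ throughout the phase and $O(1/N_j)$ at its end. For $\tilde X_n=X_n+\frac\vartheta{1-\vartheta}D_n$, equation (3.2) gives

$$\tilde X_{n+1}-\tilde X_n=-\frac{a'}n\tilde X_n-\frac1{4N_j}+O(N_j^{-5/4}).$$

This is a perturbed Euler scheme for (4.3). Hence $X_n=X(n/N_j)+O(N_j^{-1/4})$, and in particular $X_n$ does stay near $1$.

*Fast phase.* From $n=N_{j+1}$ on, take $\theta_{n+1}=\mu_{n+1}$. Let $n_{j+1}$ be the first index with $Y_n\ge\rho$. For $O(1/h)$ steps we have $\sigma_n=1+O(h^2)$ and $\varepsilon_n=h^2(1+O(h))$. With $W_n=(\zeta_n-\zeta_{n-1})/h$, equation (3.2) reads, as long as $\zeta_n$ and $W_n$ are bounded,

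$$W_{n+1}=W_n-h\zeta_n-h\,(p\Lambda\iota_1,\ p\rho\,\iota_2)+h^{1/2}\iota_3\,(1,A_j)+O(h^2). \tag{4.7}$$

The numbers $\iota_1,\iota_2,\iota_3\in[0,1]$ correspond to $\phi_j,\phi_{j+1},\psi_j$. Each equals $1$ or $0$ when the expression inside the corresponding positive part is positive or negative at $z_{n+1}$.

Off the mirror, and between crossings of the lines $X=\epsilon$ and $Y=\epsilon'$, (4.7) is a first order scheme with step $h$ for a linear equation in (4.5). The model crosses each of these lines once, with normal speed tending to $\sqrt{1+2p}$. An error $O(h^{1/2})$ in position and velocity therefore changes the crossing time by $O(h^{1/2})$, and remains $O(h^{1/2})$ afterwards.

At the mirror, put $G_n=-X_n-A_jY_n-\epsilon$ and $M=1+A_j^2$. At the first index $n$ with $G_n\ge0$, we have $G_n=O(h)$ and $(G_n-G_{n-1})/h=U+O(h^{1/2})$. As long as $G$ remains positive, $\iota_3=1$. With $\lambda=lh^{1/2}$ bounded, summing (4.7) gives

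$$\frac{G_{n+l}-G_{n+l-1}}h=U-M\lambda+O(h^{1/2}),\qquad G_{n+l}=h^{1/2}\Big(U\lambda-\frac M2\lambda^2\Big)+O(h).$$

Thus contact ends at $\lambda=2U/M+O(h^{1/2})$, with the normal velocity reversed up to $O(h^{1/2})$. During these $O(h^{-1/2})$ steps, the position and the tangential velocity change by $O(h^{1/2})$.

After the bounce, $G_n$ decreases over a fixed interval of model time. Beyond that interval, the model stays a fixed distance from the mirror. So there is no second contact. Also $X_n\le O(jh^{1/2})<\epsilon$ until arrival, so $\phi_j$ does not act again.

Consequently, $\zeta_n$ follows the model within $O(h^{1/2})$, and $W_n$ stays bounded. Since the model arrives with speed at least $1/j$, the two arrival times differ by $O(jh^{1/2})$. Hence $n_{j+1}=N_{j+1}+O(1/h)$, and at that index

$$X_n=O(jh^{1/2}),\qquad Y_n=\rho+O(h),\qquad\zeta_n-\zeta_{n-1}=O(h).$$

This gives (4.6) at stage $j+1$ for the coordinates $j$ and $j+1$.

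**Step 3. The other coordinates.** The coordinates $i>j+1$ remain zero. A coordinate $i<j$ obeys (3.2) with $\xi=0$. Apply the estimates of Step 2 to $i^4z_n^i$, with the ramp and mirror forces omitted. Up to errors $O(N_j^{-1/4})$, the slow phase multiplies this number by $\Lambda^{-a'}$, and the fast phase multiplies it by a cosine. Its final increment is $O(h)$.

Thus $|z_n^i|\le2i^{-4}$ throughout the stage, and at its end

$$|z_n^i|+N_{j+1}^{1/4}|v_n^i|\le\big(\Lambda^{-a'}+O(N_j^{-1/4})\big)i^{-4}\le i^{-4}.$$

This completes the induction for (4.6).

During the stage we also have $z_n^j\ge-j^{-2}-O(jh^{1/2})$ and $z_n^{j+1}\ge-O(jh^{1/2})$. These bounds show that every omitted ramp and mirror vanishes at $z_n$. The tightest case is $\psi_{j-1}$, for which

$$-z_n^{j-1}-A_{j-1}z_n^j\le2(j-1)^{-4}+j^{-2}+O(jh^{1/2})<(j-1)^{-2}.$$

So $g\ge\phi_j+\psi_j+\phi_{j+1}$, with equality at each $z_n$ of the stage. The subgradients used in Step 2 are therefore subgradients of $g$.

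We have obtained a solution of (3.2) with $0<\theta_n\le\mu_n$ and $\liminf\theta_n=\vartheta$. During stage $j$, $\|v_n\|=O(jN_j^{-1/4})\to0$, so Lemma 4.1 applies. Since $z_{n_j}^j=r_j+o(1)$ and $r_j\ge1$, the sequence $\{x_n\}$ has no strong limit. If $4a+\vartheta<1$, then $r_j=j$ and the sequence is unbounded.

## 5. Conclusion

For a constant proximal parameter, weights $a/n$ and caps $n/(n+d)$, we have determined exactly when the inertial Halpern proximal algorithm converges strongly for all data. The criterion depends on whether the space is finite-dimensional and, in infinite dimensions, on whether the inertia may be clipped. The weights $1/(n+1)$ satisfy every criterion and need no tolerance rule for inertia in $[0,1]$.

The counterexamples also apply to the full split null point algorithm of [14], which contains (1.3) as a special case. The convergence theorem uses function values and is proved only for minimization.
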